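# When Oblivious Updates Force Replication in Storage Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A storage node performs an *oblivious update* when it catches up with the other nodes without any log of the modifications it missed. Erasure codes allow this cheaply when a few symbols are overwritten. We study bulk modifications, which apply one instruction to every row of a stored table. Under replication these too need only a logarithmic download. We ask when a code on $n$ nodes, any $k$ of which recover the table, can do the same with less storage.

For binary tables we prove a dichotomy over all finite instruction sets. If every instruction is affine, an MDS code, with storage overhead $n/k$, allows a logarithmic download. Otherwise, as the numbers of rows and columns grow, a download sublinear in the number of rows forces the overhead $n-k+1$ of replication. The same dichotomy holds over every finite field when the instructions include the linear operations. The lower bound allows non-linear codes, randomized interactive protocols, and a history sublinear in the number of rows. We then consider log-free codes that are fixed before the row-wise modifications are chosen. For long rows we determine the entire tradeoff between storage and download, allowing a small error probability and allowing the helping nodes to add their messages on the way.

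## I. Introduction

Distributed storage systems use redundancy to survive the loss of nodes. Suppose the data must be recoverable from any $k$ of $n$ nodes. Replication then stores $n-k+1$ times the size of the data, whereas a Maximum-Distance-Separable (MDS) code stores only $n/k$ times its size. For $(n,k)=(14,10)$, these overheads are $5$ and $1.4$.

Nodes also go offline while the data continues to change, and a returning node is *stale*. Nakkiran, Shah and Rashmi [1] proposed updating such a node *obliviously*, with no record of the modifications kept anywhere. For linear codes and one overwritten symbol, they showed that a few downloaded symbols suffice, however large the data. Later work treats several overwritten symbols [2] and entangled helpers [3]. Related models cover insertions and deletions [4], correlated versions [5], and the number of coded symbols affected by a change [6].

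All these works concern modifications to a small part of the data. A database command such as "in every row, set field $c$ to the AND of fields $a$ and $b$" is equally short to describe, but it touches every row. A stale replica handles it easily: it lists the possible results and selects the right one with a short hash. This paper asks when an erasure-coded system can likewise dispense with logs.

The closest earlier results come from reliable computation. Elias [7], Peterson and Rabin [8], and Winograd [9] showed that codes do not improve on repetition for protecting bitwise AND, provided the codewords are processed coordinate by coordinate. A storage node is far less restricted, since it can compute any function of its content and can communicate. Coded state machines [10] do support non-linear transitions, by decoding and re-encoding the state. Coding is also known to lose its advantage under many concurrent writes [11], but our setting has no concurrency. We know of no earlier lower bound above $n/k$ in our setting.

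We first let the code be tailored to a fixed set of instructions. Over the binary alphabet, one non-affine instruction forces the overhead of replication on large tables, unless the download or the retained history is a constant fraction of a column (Section III). The same holds over any finite field if the linear operations are available, and over any alphabet if the instructions include the minimum of two symbols. Conversely, affine instructions are supported by MDS codes with a logarithmic download (Section IV). The lower bound rests on a new entropy inequality: erasing a sparse random set of message bits removes about $n-k+1$ bits of stored information per erased bit, whatever the code.

We then consider general-purpose log-free codes, which are chosen before the modifications are known. For long rows we derive a lower bound on the download at every level of storage (Section V). Linear codes meet this bound, with a small error probability, when the helpers can add their messages on the way to the stale node (Section VI).

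The next section gives the model and an example.

## II. Problem Description

### A. Problem Setting

Fix $1\le k<n$ and an alphabet $\mathcal A$ of size $q\ge2$, one of whose symbols is called $0$. The *message* is a table over $\mathcal A$ with $N$ rows, $m$ columns and $B=Nm$ symbols.

An *instruction set* $\mathcal F$ is a finite set of functions $\mathcal A^b\to\mathcal A$, of various arities $b$. It always includes the identity and the constants. A *modification* either overwrites one symbol, or chooses $f\in\mathcal F$ and columns $c,a_1,\dots,a_b$ and performs
$$x_{j,c}\leftarrow f(x_{j,a_1},\dots,x_{j,a_b})\qquad\text{in every row } j .$$
A *derived operation* is a composition of instructions. When $\mathcal A$ is an abelian group, $f$ is *affine* if $f-f(\mathbf 0)$ is additive. For a field this refers to its additive group.

A *code with $\ell$ bits of history* assigns to each message between $1$ and $2^\ell$ *states* $(z_1,\dots,z_n)$, where node $s$ stores $z_s$. The contents of any $k$ nodes determine the message. Each modification takes each state to a specified state of the modified message. The code is *log-free* if $\ell=0$. This is the setting of [1], and is a form of history independence [12]. No linearity is assumed.

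Let $A_s$ be the logarithm of the number of possible contents of node $s$. The *overhead* of the code is $\sum_sA_s/(B\log q)$.

A stale node has missed at most $t$ modifications and must obtain its entry of the current state. The protocol may be interactive and may use shared randomness. The node's output is a function of its stale content, the randomness, and the string of bits it receives. The output must be correct with probability at least $1/2$, for every node, initial state and sequence of modifications. The *download* $M$ is the largest number of bits received.

Our lower bounds use only $t=1$. They remain valid if a genie gives the helpers both states and tells every node which modification occurred.

*Notational conventions:* Logarithms are binary, $h$ is the binary entropy function, and $[r]=\{1,\dots,r\}$. A set used as a subscript selects coordinates. Constants may depend on $n,k,q$ and $\mathcal F$.

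### B. Example

Let $(n,k)=(3,2)$ and $q=2$, and group the rows into pairs. Node 1 stores the first row of each pair, node 2 stores the second, and node 3 stores their sum. The overhead is $1.5$.

Under $c\leftarrow a\oplus b$, node 3 could compute its new content if it knew the three column indices. It can therefore try all $m^3$ choices and identify the correct result from $O(\log m)$ parity checks.

Under $c\leftarrow a\wedge b$, node 3 needs $a_1b_1\oplus a_2b_2$ for each pair of rows. This is not determined by $a_1\oplus a_2$ and $b_1\oplus b_2$. Storing every row on two nodes removes the difficulty, at overhead $2$. Theorem 1 shows that, for large tables, no code of overhead $1.99$ removes it.

## III. Lower Bounds for Arbitrary Codes

We say that $\mathcal F$ *forces overhead* $\rho$ if for every $\varepsilon>0$ there is a $\delta>0$ with the following property. Whenever $N,m\ge1/\delta$, every code with history $\ell\le\delta N$ and download $M\le\delta N$ has overhead at least $\rho-\varepsilon$. Note that for fixed $m$, the quantity $\delta N$ is a constant fraction of the whole message.

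**Theorem 1.** *The instruction set $\mathcal F$ forces overhead $n-k+1$ in each of the following cases.*

*(a) $q=2$ and some instruction is not affine.*

*(b) $\mathcal A=\mathbb F_q$, the set $\mathcal F$ contains addition and all multiplications by scalars, and some instruction is not affine.*

*(c) $\mathcal F$ contains the minimum of two symbols under some ordering of $\mathcal A$; or $q$ is a power of two and $\mathcal F$ contains bitwise AND or multiplication modulo $q$.*

*Moreover, if $\mathcal A$ is any abelian group and $\mathcal F$ contains its addition and a non-affine instruction, then $\mathcal F$ forces overhead $(n-k+1)/\log q$.*

In each case the instructions can erase a column in many small random batches. Section III-A bounds the stored information that one batch removes. Section III-B adds up these amounts, and Section III-C constructs the erasing operations. The protocol enters only through the following lemma.

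**Lemma 1.** *Let $\mu=M+2$. Apply a fixed sequence of $c$ modifications to a random state, and let $Z$ and $Z'$ be the contents of one node before and after. Then $H(Z'|Z)\le c\mu$. Consequently, for any random variables $U$ and $W$,*
$$I(U;Z|W)\ge I(U;Z'|W)-c\mu .$$

*Proof:* Fix one modification and a stale content $z$. For each value of the randomness, the node has fewer than $2^{M+1}$ possible outputs. Every content that can follow $z$ is among these outputs with probability at least $1/2$. Hence at most $2^\mu$ contents can follow $z$, and at most $2^{c\mu}$ can be reached after $c$ steps. Finally, $I(U;Z'|W)\le I(U;Z|W)+H(Z'|Z)$. ∎

### A. An Entropy Inequality

Changing one message bit changes at least $n-k+1$ nodes. This alone says little about storage, because a short hash of the message kept at every node has the same effect. We need a statement about information.

**Lemma 2.** *For every $\varepsilon>0$ there is an $\eta_0>0$ such that for every $\eta\in(0,\eta_0]$ there is a $\lambda>0$ for which the following holds for all $N$.*

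*Let $V$ consist of at most $N$ independent bits, not necessarily uniform. Let the set $E$ be independent of $V$ and contain each index independently with probability $\eta$. Let $Z=(Z_1,\dots,Z_n)$ be jointly distributed with $(V,E)$. Suppose that any $k$ of the $Z_s$ determine $V$, and that $H(Z|V)\le\lambda N$. Then*
$$\sum_{s=1}^n I(V_E;Z_s\mid V_{E^c},E)\ \ge\ \eta\big[(n-k+1)H(V)-\varepsilon N\big].\tag{1}$$

*Proof:* By adding constant bits, we may assume there are exactly $N$ bits. Choose $\gamma\in(0,\frac12)$ with $nh(\gamma)\le\varepsilon/4$. Then choose $p\in(0,\frac12)$ so small that
$$\nu_0:=\frac{k\,(3+\log(1/\gamma))}{\log(1/p)}\qquad\text{satisfies}\qquad 2n\sqrt{\tbinom nk\nu_0}\le\frac\varepsilon4 .$$
Put $\eta_0=e^{-n/p}$. Given $\eta$, choose $\lambda\le p\eta$ with $n(\lambda+2\sqrt\lambda)\le\varepsilon\eta/2$.

Steps 1 to 3 prove (1), with $\varepsilon/2$ in place of $\varepsilon$, when $E$ is independent of $(V,Z)$. Step 4 removes this assumption. We will twice use the fact that $\mathbb E[(\log P(W))^2]\le4$ for a bit $W$ with law $P$.

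*Step 1: A rate at which the erased bits are nearly independent.* This step adapts the derivative formula behind the area theorem [13] and Montanari's decoupling argument [14].

Let $E$ have a general rate $\theta$, and write $\phi(\theta)$ for the left side of (1). Put $C=(E,V_{E^c})$ and $\pi_{s,j}=\Pr(V_j=1\mid Z_s,C)$. Removing an index $j$ from a fixed set $E$ lowers $I(V_E;Z_s|V_{E^c})$ by $I(V_j;Z_s|V_{E^c})$. Differentiating the polynomial $\phi$ therefore gives
$$\theta\phi'(\theta)=n\theta H(V)-\sum_s\mathbb E\sum_{j\in E}h(\pi_{s,j}).\tag{2}$$
Also $\phi(\theta)=n\theta H(V)-\sum_sH(V_E|Z_s,C)$. Thus $\phi-\theta\phi'=\tau$, where $\tau=\sum_s\tau_s$ and
$$\tau_s:=\mathbb E\sum_{j\in E}h(\pi_{s,j})-H(V_E|Z_s,C)\ \ge0 .$$
It follows that $(\phi/\theta)'=-\tau/\theta^2$. Since $0\le\phi/\theta\le nN$, we get $\int_\eta^1\tau\,\theta^{-2}d\theta\le nN$. So there is a $\theta\in[\eta,1]$ with
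$$\tau\le\frac{\theta nN}{\ln(1/\eta)}\le p\theta N .\tag{3}$$
Fix this $\theta$. Since $\tau$ is non-negative at every rate,
$$\phi(\eta)/\eta\ \ge\ \phi(\theta)/\theta\ \ge\ \phi'(\theta).\tag{4}$$

*Step 2: Few bits are uncertain to $k$ nodes at once.* Say that node $s$ is *unsure* of $j\in E$ if $\gamma\le\pi_{s,j}\le1-\gamma$. Fix a set $K$ of $k$ nodes. Let $U$ be the set of $j\in E$ of which all nodes in $K$ are unsure, and write $\mathbb E|U|=\nu\theta N$. We claim that $\nu\le\nu_0$.

Form $V'$ from $V_E$ by flipping each bit in $U$ independently with probability $p$. Put
$$D=H(V_E|C)-H(V'|C).$$
Both $U$ and $V_E$ are functions of $(Z_K,C)$. Hence $H(V'|Z_K,C)=\nu\theta Nh(p)$ and $H(Z_K|C)\ge H(V_E|C)$. The chain rule gives
$$H(Z_K|V',C)\ \ge\ D+\nu\theta Nh(p).\tag{5}$$

Now take one node $s\in K$. We bound $H(V'|Z_s,C)$ by the cross-entropy against independent bits with parameters $\pi_{s,j}$. A flip inside $U$ adds at most $\log(1/\gamma)$ to the logarithmic loss, so
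$$H(V'|Z_s,C)\le H(V_E|Z_s,C)+\tau_s+p\theta N\log(1/\gamma).$$
In addition, $H(Z_s|C)\le H(V_E|C)-H(V_E|Z_s,C)+\lambda N$. Adding these two inequalities and subtracting $H(V'|C)$ yields
$$H(Z_s|V',C)\ \le\ D+\tau_s+\lambda N+p\theta N\log(1/\gamma).\tag{6}$$

To bound $D$, write it as $H(V_E|V',C)-H(V'|V_E,C)$. The first term is at most the entropy of the set of flips given $E$, which by concavity is at most $\theta Nh(p\nu)$. The second term is at least $H(V'|Z_K,C)$. Using $x\log(1/x)\le h(x)\le x\log(e/x)$,
$$D\le\theta N\big[h(p\nu)-\nu h(p)\big]\le\theta Np\,\nu\log(e/\nu)\le2p\theta N.\tag{7}$$

The left side of (5) is at most the sum over $s\in K$ of the left side of (6). With (3), (7) and $\lambda\le p\theta$, this gives
$$\nu h(p)\le 2(k-1)p+p+kp+kp\log(1/\gamma).$$
Since $h(p)\ge p\log(1/p)$, the claim follows.

*Step 3: Summing over the nodes.* Call $j\in E$ *bad* if at least $k$ nodes are unsure of it. By Step 2, the expected number of bad indices is at most $\binom nk\nu_0\theta N$.

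Let $\xi_j=-\log P_j(V_j)$, where $P_j$ is the law of $V_j$. If $s$ is not unsure of $j$, then $h(\pi_{s,j})\le h(\gamma)$. Otherwise we use the cross-entropy bound $h(\pi_{s,j})\le\mathbb E[\xi_j|Z_s,C]$. Which case applies is determined by $(Z_s,C)$. Therefore
$$\sum_s\mathbb E\sum_{j\in E}h(\pi_{s,j})\le n\theta Nh(\gamma)+(k-1)\theta H(V)+n\,\mathbb E\sum_{j\text{ bad}}\xi_j .$$
By the Cauchy–Schwarz inequality, the last term is at most $2n\theta N\sqrt{\binom nk\nu_0}$. Substituting in (2) and (4) gives
$$\phi(\eta)/\eta\ge(n-k+1)H(V)-\varepsilon N/2 .$$

*Step 4: Dependence between $E$ and $Z$.* Return to the set $E$ of the statement, and put $S=E^c$. Let $\tilde S$ have the same law as $S$ and be independent of everything else. We have
$$I(V_E;Z_s|V_S,S)\ \ge\ \eta H(V)-H(V|Z_s)+H(V_S|Z_s,S),$$
and the corresponding relation for $\tilde S$ is an equality. By the choice of $\lambda$, it suffices to show that
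$$H(V_S|Z_s,S)\ \ge\ H(V_{\tilde S}|Z_s,\tilde S)-(\lambda+2\sqrt\lambda)N.\tag{8}$$

Let $\sigma_j$ be the indicator of $j\in S$, and let $\iota_j=I(\sigma_j;V,Z,\sigma_{<j})$. Then
$$\sum_j\iota_j=I(S;V,Z)=I(S;Z|V)\le\lambda N .$$
Let $S^j$ agree with $S$ on $[j]$ and with $\tilde S$ elsewhere, and put $\Phi_j=H(V_{S^j}|Z_s,S^j)$.

Fix $j$. Let $\Omega=(Z_s,S^j\setminus\{j\})$, let $Y=V_{S^j\setminus\{j\}}$, and let $\xi=-\log P(V_j|Y,\Omega)$. Then
$$\begin{aligned}\Phi_{j-1}&=H(Y|\Omega)+(1-\eta)\,\mathbb E\xi,\\ \Phi_j&=H(Y|\Omega,\sigma_j)+(1-\eta)H(V_j|Y,\Omega,\sigma_j=1)\\ &\ge H(Y|\Omega)-I(Y;\sigma_j|\Omega)+\mathbb E[\sigma_j\xi]-I(V_j;\sigma_j|Y,\Omega)\\ &\ge H(Y|\Omega)+\mathbb E[\sigma_j\xi]-\iota_j .\end{aligned}$$
For the first inequality, write $I(V_j;\sigma_j|Y,\Omega)$ as an average of divergences. Its terms with $\sigma_j=1$ add up to $\mathbb E[\sigma_j\xi]-(1-\eta)H(V_j|Y,\Omega,\sigma_j=1)$.

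Let $\bar\sigma=\mathbb E[\sigma_j|V_j,Y,\Omega]$. Pinsker's inequality gives $\mathbb E(\bar\sigma-(1-\eta))^2\le\iota_j$. By Cauchy–Schwarz,
$$\mathbb E[\sigma_j\xi]=\mathbb E[\bar\sigma\xi]\ge(1-\eta)\mathbb E\xi-2\sqrt{\iota_j}.$$
Hence $\Phi_j\ge\Phi_{j-1}-\iota_j-2\sqrt{\iota_j}$. Summing over $j$ proves (8). ∎

### B. Erasing a Table in Small Batches

We say that $\mathcal F$ *masks* a set $\mathcal X\subseteq\mathcal A$ if there are a derived operation $F:\mathcal A\times\mathcal A^b\to\mathcal A$ and *keys* $\kappa_0,\dots,\kappa_r\in\mathcal A^b$ such that the maps $F_i=F(\cdot,\kappa_i)$, restricted to $\mathcal X$, satisfy two conditions:

1. $F_0$ is constant and $F_r$ is injective.
2. For each $i\in[r]$, the value of $F_i$ determines that of $F_{i-1}$, and $F_i$ takes at most two values on each level set of $F_{i-1}$.

For example, AND masks $\{0,1\}$ with the keys $0$ and $1$.

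**Lemma 3.** *If $\mathcal F$ masks $\mathcal X$, then it forces overhead $(n-k+1)\log|\mathcal X|/\log q$.*

*Proof:* Fix a small $\varepsilon_1>0$. Take $\eta_0$ from Lemma 2 for the error $\varepsilon_1^2$, and fix an integer $L\ge1/(\varepsilon_1\eta_0)$. Choose $\lambda>0$ so that Lemma 2 applies to each of the finitely many rates $\eta=1/d$, where $d$ is an integer with $\varepsilon_1L<d\le L$. We will take $\delta\le\lambda$.

*The random message.* Give each row $j$ an independent uniform label $T_j\in[L]$. For each $(i,d)\in[r]\times[L]$, reserve $b$ columns that hold $\kappa_i$ in the rows with $T_j\le d$ and $\kappa_{i-1}$ in the other rows. Reserve also enough scratch columns, initially zero, to evaluate $F$. The number $c$ of reserved columns does not depend on $N$ or $m$.

Fill the other $m'=m-c$ columns $X_1,\dots,X_{m'}$ with independent uniform symbols of $\mathcal X$, independently of $T$. Start from any state of this message.

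Set the columns $m',m'-1,\dots,1$ to zero, one at a time. Let $Z^a$ be the state when $X_1,\dots,X_a$ remain, and define
$$J_a=\sum_sI(X_{\le a};Z_s^a\mid T).$$
Then $J_0=0$ and $J_{m'}\le\sum_sA_s$. By the chain rule and Lemma 1,
$$J_a\ \ge\ J_{a-1}-n\mu+\sum_sI(X_a;Z_s^a\mid X_{<a},T).\tag{9}$$

*Splitting one column into batches.* Fix $a$. For $0\le d\le L$, let $Y^{i,d}$ be the column obtained from $X_a$ by applying $F_i$ in the rows with $T_j\le d$ and $F_{i-1}$ in the others. Given $T$, the column $Y^{i,d}$ determines $Y^{i,d-1}$. Moreover $Y^{1,0}$ is constant, $Y^{i,L}=Y^{i+1,0}$, and $Y^{r,L}$ determines $X_a$. Hence
$$I(X_a;Z^a_s|X_{<a},T)=\sum_{i=1}^r\sum_{d=1}^LI(Y^{i,d};Z^a_s\mid Y^{i,d-1},X_{<a},T).\tag{10}$$

Fix $(i,d)$ and consider a different continuation from the state $Z^a$. Use the keys for $(i,d)$ to overwrite column $a$ with $Y^{i,d}$, and then set every reserved column to zero. This takes at most $c'$ modifications, where $c'$ does not depend on $N$ or $m$. The resulting state $G$ encodes the message $(X_{<a},Y^{i,d},0,\dots,0)$. By Lemma 1, the $(i,d)$ term of (10) is at least
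$$I(Y^{i,d};G_s\mid Y^{i,d-1},X_{<a},T)-c'\mu.\tag{11}$$

*Applying the entropy inequality.* Put
$$R=\{j:T_j\le d\},\qquad E=\{j:T_j=d\},\qquad W=(X_{<a},F_{i-1}(X_a),R).$$
For $j\in R$, let the bit $V_j$ specify $Y^{i,d}_j$ among the at most two values that $W$ allows. Given any value of $W$, the following hold.

- The bits $V_j$ are independent of each other and of $T$.
- The set $E$ contains each element of $R$ independently with probability $1/d$.
- The vector $V$ and the message encoded by $G$ determine each other. So any $k$ of the $G_s$ determine $V$, and $V$ leaves at most $2^\ell\le2^{\lambda N}$ possibilities for $G$.

The information term in (11) equals $I(V_E;G_s|V_{R\setminus E},W,T)$. As $T$ is independent of $V$ given $W$, this is at least $I(V_E;G_s|V_{R\setminus E},W,E)$.

Let $H_i$ be the conditional entropy of $F_i$ given $F_{i-1}$ at a uniform symbol of $\mathcal X$. Then $\sum_iH_i=\log|\mathcal X|$ and $H(V|W)=(d/L)NH_i$. For $d>\varepsilon_1L$, apply Lemma 2 for each value of $W$ and average. The information terms in (11), summed over $s$, are at least
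$$\frac1d\Big[(n-k+1)\frac dLNH_i-\varepsilon_1^2N\Big]\ \ge\ \frac NL\big[(n-k+1)H_i-\varepsilon_1\big].$$
For the remaining $d$ they are non-negative.

*Conclusion.* Substituting in (10) and (9), and summing over $a$, we obtain
$$\sum_sA_s\ \ge\ m'\Big[(1-\varepsilon_1)(n-k+1)N\log|\mathcal X|-r\varepsilon_1N-n(1+rLc')\mu\Big].$$
Under the hypotheses, $\mu\le3\delta N$ and $m'\ge(1-c\delta)m$. Choosing first $\varepsilon_1$ and then $\delta$ small enough proves the lemma. ∎

### C. Proof of Theorem 1

By Lemma 3, it suffices to mask all of $\mathcal A$ in cases (a) to (c), and a two-element set for the last assertion.

*Case (a).* A non-affine Boolean function has a monomial of degree at least two, containing variables $x$ and $y$, say. Fix the other variables so that the coefficient of $xy$ becomes $1$. We obtain $F(x,y)=xy+c_1x+c_2y+c_3$. This is constant in $x$ for $y=c_1$ and injective in $x$ for $y=c_1+1$.

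*Case (c).* For the minimum, take as keys all the symbols in increasing order. Now let $q=2^r$. For AND, let $\kappa_i$ have ones in exactly its first $i$ bits. For multiplication, let $\kappa_i=2^{r-i}\bmod q$.

*Abelian groups.* Subtraction is derived from addition because the group is finite. For a non-affine instruction $f$, consider the derived operation
$$\Delta(\mathbf x,\mathbf y)=f(\mathbf x+\mathbf y)-f(\mathbf x)-f(\mathbf y)+f(\mathbf 0).$$
Suppose $\Delta$ vanished whenever $\mathbf x$ has a single non-zero coordinate. Adding the coordinates of a general $\mathbf x$ one at a time would show that $f(\mathbf x+\mathbf y)-f(\mathbf y)$ does not depend on $\mathbf y$. Then $f$ would be affine.

Restricting $\mathbf x$ to a suitable coordinate thus gives a derived operation $F(x,\mathbf y)$ with $F(x,\mathbf 0)=F(0,\mathbf y)=0$, and with $F(a,\mathbf v)\neq0$ for some $a$ and $\mathbf v$. It masks $\{0,a\}$ with the keys $\mathbf 0$ and $\mathbf v$.

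*Case (b).* We use a classical interpolation argument, as in [15]. With $F$ as just constructed, the operation
$$x*y:=F(xa,y\mathbf v)/F(a,\mathbf v)$$
is derived. It satisfies $0*y=x*0=0$ and $1*1=1$.

Fix a point $\mathbf z\in\mathbb F_q^2$. For every other point, choose a polynomial of degree one that vanishes there and equals $1$ at $\mathbf z$. Combining these polynomials with $*$ gives the indicator function of $\mathbf z$. By taking linear combinations, every function $\mathbb F_q^2\to\mathbb F_q$ is derived. This includes the minimum under any ordering, which masks $\mathcal A$. ∎

The restriction on history cannot be dropped. A system may keep an MDS-coded snapshot together with a list of later modifications, and so postpone re-encoding. Such a snapshot retains overwritten columns, and these count as history.

## IV. Codes Achieving Lower Bounds

This section shows that overhead $n-k+1$ always suffices, and that the smallest possible overhead $n/k$ suffices for affine instructions. The protocol combines Orlitsky's two-message hashing scheme [16] with checks that commute with the code, as in [17].

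### A. Encoding

Let $e=\lceil\log n\rceil$, and assume that $n$ and $ke$ divide $N$. Regard $\mathcal A$ as an abelian group, using $\mathbb Z_q$ if no group is given. In both codes, node $s$ stores $\Gamma_s\mathbf x$, where $\mathbf x$ is the $N\times m$ message and $\Gamma_s$ is an integer matrix.

*Replication.* Split the rows into $n$ equal groups. Store group $i$ on the nodes $i,\dots,i+n-k$, taken modulo $n$. Each group is absent from only $k-1$ nodes.

*MDS code.* For each prime $p$ dividing $q$, write an $[n,k]$ Reed–Solomon code over $\mathbb F_{p^e}$ as $n$ matrices of size $e\times ke$ over $\mathbb F_p$. By the Chinese remainder theorem, choose integer matrices having all these reductions. Any $k$ of them stack to a matrix whose determinant is coprime to $q$, and which is thus invertible modulo $q$. Let $\Gamma_s$ apply the $s$th matrix to each block of $ke$ rows.

In both codes, every message symbol is an integer combination of the symbols stored in any $k$ nodes.

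### B. Oblivious Update Algorithm and Performance

**Theorem 2.** *Use the MDS code of Section IV-A if all instructions are affine, and the replication code otherwise. Then a node that missed at most $t$ modifications can be updated without error from any $k$ updated nodes. It sends $O(\log B)$ bits and downloads $O(t\log B)$ bits.*

*Proof:* Each column modification acts on $\Gamma_s\mathbf x$ by a known map. This is clear under replication. An affine instruction is a sum of group endomorphisms and a constant. Endomorphisms commute with integer matrices, and the constant contributes a known vector.

Overwriting a symbol adds one of at most $Bq$ known arrays to $\Gamma_s\mathbf x$, possibly zero. Put $P=Bq+|\mathcal F|m^{b+1}$, where $b$ is the largest arity. The stale node can then list at most $P^t$ candidates for its new content.

A *check* is the sum of a subset of the node's symbols. A uniformly random check separates two distinct candidates with probability at least $1/2$. Hence a batch of $\lceil2t\log P\rceil$ random checks separates all pairs of candidates with probability at least $1/2$.

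There are at most $q^B$ stale contents. By the union bound, there is a fixed list of $\lceil B\log q\rceil+1$ batches that contains a separating batch for each of them. Every check is a sum of $k$ terms, one computable by each helper. Algorithm 1 therefore succeeds, and $\log P=O(\log B)$. ∎

**Algorithm 1: Oblivious update for a fixed instruction set**

1. The stale node lists its candidates and sends the index of a separating batch.
2. Each of the $k$ updated nodes returns its term of every check in the batch.
3. The stale node adds the terms and stores the unique candidate that agrees with the sums.

Theorems 1 and 2 together give the dichotomy for binary tables, and for finite fields with the linear operations.

## V. Lower Bounds for General-Purpose Codes

A storage system often fixes its code before the application is known. In this setting we can find the download at every level of storage.

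Regard each row as a *record* of $w$ bits. A *record-wise modification* applies an arbitrary map $\{0,1\}^w\to\{0,1\}^w$ to each record, and the maps may differ between records. The log-free code is chosen first. A finite set $\mathcal M$ of record-wise modifications is chosen next, and the protocol may depend on $\mathcal M$.

Let $u$ be the piecewise linear function on $[0,1]$ with
$$u(\rho/n)=\binom{n-\rho}{k}\Big/\binom nk,\qquad\rho=0,\dots,n .$$
This is the probability that $k$ random nodes avoid $\rho$ given nodes. The function $u$ is convex, because the successive decrements $\binom{n-\rho-1}{k-1}/\binom nk$ do not increase. For $\alpha\ge1/k$, define
$$\beta^*(\alpha)=\min_{0\le v\le1}\ \max\Big\{\frac{u(v)}k,\ \ v+\frac{2u(v)}k-\alpha\Big\}.\tag{12}$$

**Theorem 3.** *Consider any log-free code with $\sum_sA_s\le n\alpha Nw$. There is an invertible record-wise modification for which every update protocol has download*
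$$M\ge\beta^*(\alpha)Nw-4N-2 .$$

*Proof:* Suppose that every invertible record-wise modification admits a protocol with download at most $M$, and put $\mu=M+2$. Let $X$ be a uniform message. Let $\Pi$ apply an independent uniformly random permutation of $\{0,1\}^w$ to each record. Then $X$ and $X'=\Pi X$ are independent and uniform. Let $g_s$ be the encoder of node $s$, and put $Z_s=g_s(X)$ and $Z'_s=g_s(X')$.

For $D\subseteq[N]$, define
$$R_s(x,D)=-\log\Pr\big(g_s(X)=g_s(x)\mid X_{D^c}=x_{D^c}\big).$$
Exactly $2^{|D|w-R_s(x,D)}$ messages agree with $x$ outside $D$ and give node $s$ the same content as $x$.

*The old and new contents together.* Given $(Z_s,Z_s',\Pi)$, the message $X$ is uniform on the set of $y$ with $g_s(y)=Z_s$ and $g_s(\Pi y)=Z_s'$. Condition on $(X,X')=(x,x')$. If $y$ differs from $x$ exactly on $D$, then $\Pi y$ is uniform among the $(2^w-1)^{|D|}\ge2^{|D|(w-1)}$ messages that differ from $x'$ exactly on $D$. Summing over $D$, the expected size of the set is at most
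$$4^N\max_D2^{\,|D|w-R_s(x,D)-R_s(x',D)}.$$

Let $D_s=D_s(X,X')$ be the first maximizer in a fixed order of the subsets. It is symmetric in $X$ and $X'$. Put
$$v_s=1-\frac{\mathbb E|D_s|}N,\qquad y_s=\frac{\mathbb ER_s(X,D_s)}{Nw}=\frac{\mathbb ER_s(X',D_s)}{Nw}.$$
We have $H(Z_s,Z'_s|\Pi)=Nw-H(X|Z_s,Z_s',\Pi)$. Lemma 1 and Jensen's inequality now give
$$H(Z_s)+\mu\ \ge\ H(Z_s,Z'_s|\Pi)\ \ge\ (v_s+2y_s)Nw-2N.\tag{13}$$

There are two upper bounds on $H(Z_s)$. The first is $A_s$. The second is $(v_s+y_s)Nw$, because $H(Z_s)=\mathbb ER_s(X,[N])$ and $R_s(x,[N])\le(N-|D|)w+R_s(x,D)$ for every $D$. Let $v$ and $y$ be the averages of $v_s$ and $y_s$ over the nodes. Then (13) gives
$$\mu+2N\ \ge\ Nw\,\max\{y,\ v+2y-\alpha\}.\tag{14}$$

*Recovery from $k$ nodes.* Fix a set $K$ of $k$ nodes and deterministic sets $C_s\subseteq[N]$ for $s\in K$, with intersection $C$. We claim that
$$\mathbb E\,2^{\,|C|w-\sum_{s\in K}R_s(X,C_s)}\le1 .$$
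To see this, condition on $X_{C^c}$, which fixes every $X_{C_s^c}$. Then $2^{-R_s(X,C_s)}=Q_s(g_s(X))$ for fixed probability distributions $Q_s$. The conditional expectation is $\sum_{x_C}\prod_{s\in K}Q_s(g_s(x))$. This is at most $1$, because $(g_s)_{s\in K}$ is injective.

There are $2^{kN}$ choices of $(C_s)_{s\in K}$. Summing over them and applying Jensen's inequality, we obtain for the random sets $D_s$ that
$$\mathbb E\Big[w\,\Big|\bigcap_{s\in K}D_s\Big|-\sum_{s\in K}R_s(X,D_s)\Big]\le kN .$$

Now average over $K$. A record that lies outside $D_s$ for exactly $\rho$ nodes belongs to the intersection with probability $u(\rho/n)$. The mean of $\rho/n$ over records and messages is $v$. By convexity of $u$,
$$y\ge u(v)/k-1/w .$$
Substituting in (14) gives $\mu\ge\beta^*(\alpha)Nw-4N$. ∎

## VI. General-Purpose Codes Achieving Lower Bounds

### A. Encoding

Let $\alpha\ge1/k$ be rational, and let $v$ be a rational minimizer in (12). Put
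$$u=u(v),\qquad a=\min\{v,\ \alpha-u/k\}.$$
Write $vn=\rho+\vartheta$, with $\rho$ an integer and $0\le\vartheta<1$.

Take a block of $N_0$ records, where $N_0$ is divisible enough for all the divisions below. Label the records by sets of nodes, as in coded caching [18]. Spread a fraction $1-\vartheta$ of the records evenly over the sets of size $\rho$, and the rest evenly over the sets of size $\rho+1$. A record is *local* to the nodes in its label.

Each node has $vN_0$ local records. For any $k$ nodes, $uN_0$ records are local to none of them. It follows that $kv\ge1-u$. Together with $\alpha\ge1/k$, this gives $a\ge(1-u)/k$.

Let each record be a symbol of $\mathbb F_{2^{w_0}}$. Each node stores two parts:

- $aN_0$ linearly independent combinations of its local records;
- $uN_0/k$ *global* linear combinations of all the records.

This is at most $\alpha N_0$ symbols. For $N$ a multiple of $N_0$ and $w$ a multiple of $w_0$, repeat the code over all blocks and all symbol positions.

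It remains to choose the coefficients. Fix a set $K$ of $k$ nodes. Divide the records of each label that meets $K$ evenly among the nodes of $K$ in that label. By symmetry, each node receives $(1-u)N_0/k\le aN_0$ of its local records. Divide the other $uN_0$ records evenly among the global parts of the nodes in $K$.

If each assigned record is stored uncoded, then $K$ recovers the block. So some $N_0\times N_0$ minor of the matrix of $K$ is a non-zero polynomial in the coefficients. The same is true of a maximal minor of each local part. For large enough $w_0$, one choice of coefficients makes all these finitely many polynomials non-zero.

### B. Oblivious Update Algorithm and Performance

Here the $k$ helpers form a chain, and each adds its message to the one it receives. Every link then carries the same number of bits as the stale node downloads. If the helpers must instead send separately, the download below is multiplied by at most $k$.

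**Theorem 4.** *In the code of Section VI-A, each node stores at most $\alpha Nw$ bits, and any $k$ nodes recover the message. Let $\mathcal M$ be any finite set of record-wise modifications, and let $0<\varepsilon\le1/2$. A node that missed at most $t$ of them can be updated from a chain of any $k$ updated nodes, with error probability at most $\varepsilon$ and download at most*
$$\beta^*(\alpha)Nw+t\log(|\mathcal M|+1)+\log(1/\varepsilon)+1 .$$

*Proof:* Storage and recovery were shown above. The local part of the stale content leaves $2^{(v-a)Nw}$ possibilities for the old local records. The modifications act on each record separately. So there are at most
$$Q=2^{(v-a)Nw}(|\mathcal M|+1)^t$$
candidates for the new local records.

Algorithm 2 uses $\lceil\log(Q/\varepsilon)\rceil$ random binary parities of these records. By the union bound, they eliminate every wrong candidate with probability at least $1-\varepsilon$.

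The parities and the global combinations are $\mathbb F_2$-linear in the new message. Each is therefore a sum of $k$ terms, one computable by each helper. The global combinations take $(u/k)Nw$ bits. The bound follows because
$$(v-a)+u/k=\max\{u/k,\ v+2u/k-\alpha\}=\beta^*(\alpha).\qquad∎$$

**Algorithm 2: Oblivious update in a general-purpose code**

1. The shared randomness selects $\lceil\log(Q/\varepsilon)\rceil$ parities of the stale node's local records.
2. Along the chain, the helpers add up the new values of these parities and of the stale node's global combinations.
3. The stale node finds the candidate that agrees with the parities and re-encodes it as its local part. It stores the global combinations as received.

Theorems 3 and 4 show that the optimal download is asymptotically a fraction $\beta^*(\alpha)$ of the message, when $w\to\infty$ and $t\log(|\mathcal M|+1)=o(Nw)$. This fraction is zero exactly when the overhead $n\alpha$ is at least $n-k+1$. For $(n,k)=(14,10)$, the corner points are as follows, with overheads rounded.

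| Overhead $n\alpha$ | 1.4 | 2.092 | 3.015 | 4.001 | 5 |
|---|---|---|---|---|---|
| Download $\beta^*(\alpha)$ | 1/35 | 3/455 | 1/910 | 1/10010 | 0 |

## VII. Summary and Open Problems

We studied oblivious updates under modifications that are short to describe but affect every row. For large binary tables, and for finite fields with the linear operations, cheap updates are compatible with MDS storage when all instructions are affine. Otherwise they require the storage of replication. For general-purpose codes with long records and chained helpers, we determined the full tradeoff between storage and download.

Several questions remain open. Over larger alphabets, we have not determined the optimal overhead for every instruction set. The constant $\delta$ in our proof of Theorem 1 is extremely small, and the exact tradeoff for a fixed instruction set is unknown. So is the general-purpose tradeoff when helpers must send separately, which our results determine within a factor of $k$. Finally, both update algorithms search through a list of candidates, and it would be useful to make them computationally efficient.
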